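# On convergence of on-policy actor–critic learning without forced exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy reinforcement learning estimates action values from its own episodes and improves the policy after each one. For Monte Carlo or eligibility-trace estimates, existing convergence theorems require exploring starts, ergodicity, acyclic dynamics, or a small discount factor. We remove these requirements for two standard improvement rules, pursuit and the natural policy gradient. Suppose the $n$th policy update at a state has step size $1-\theta^{1/n}$, and the $k$th return observed for a state–action pair has learning rate $k^{-\kappa}$, with $0<\kappa<1$. Then Monte Carlo control converges almost surely in every finite Markov decision process if and only if $\theta\ge e^{-1}$. The starting states may be chosen adversarially. Under further restrictions on the tuning, we also prove convergence for plain sample averages and for online SARSA with any trace parameter.

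## 1 Introduction

A reinforcement learning agent seeks an optimal policy for an unknown Markov decision process (MDP). In an actor–critic method, a critic estimates the action values of the current policy, and an actor moves the policy toward actions with large estimates. The method is on-policy when that same policy generates all the data. This creates a conflict: as the policy improves, it stops visiting the states and actions whose values must be known in order to confirm that it is optimal.

For a single state, one of the oldest such methods is pursuit learning (Thathachar and Sastry 1985; see also Kuleshov and Precup 2014). Martin and Tilak (2012) resolved the conflict there by taking the step sizes $1-\theta^{1/n}$, with $e^{-1}<\theta<1$. Whatever the estimates do, every sampling probability then stays above a multiple of $n^{\log\theta}$. A moment generating function bound turns this deterministic floor into summable error probabilities, which control the whole future of the sample path.

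With many states, the quantities being estimated also move with the policy. Singh et al. (2000) proved convergence for one-step SARSA, whose update is asymptotically a contraction, and left the multi-step case open. Monte Carlo control is the extreme multi-step case, and its convergence is a long-standing question (Sutton 1999; Sutton and Barto 2018, Chapter 5). One can avoid the difficulty by freezing the policy for longer and longer evaluation phases. The problem considered here is whether a multi-step method that improves after every episode can converge in every finite MDP, using only the exploration that its own policy provides.

We show that it can, with the step sizes of Martin and Tilak run on a separate clock at each state. Their floor supplies the exploration, and their harmonic decay makes the total effect of the critic's noise finite. The new ingredient handles the critic's lag. We bound the total decrease of the value function by a small multiple of its total variation, which forces that variation to be finite. For Monte Carlo control, the argument never compares the visit rates of two states. Section 2 states the algorithm and reviews existing proofs, and Section 3 gives the analysis.

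## 2 On-policy actor–critic algorithm

### 2.1 Notation and statement of the algorithm

The MDP has $S$ nonterminal states, $A$ actions, transition probabilities $P(s'\mid s,a)$, and discount factor $\gamma\in(0,1]$. Rewards are nonnegative, and are scaled so that the discounted return from any point on lies in $[0,1]$.

Termination is reachable from every state. If $\gamma=1$, we make the usual assumption that all policies are *proper*, meaning that they terminate almost surely. Let $H<\infty$ be the largest expected discounted episode length, over all states and policies. The value functions $V^\pi,Q^\pi,V^\star,Q^\star$ have their usual meanings.

Write $z=(s,a)$ for a state–action pair, and $\pi(z)$ for the probability of $a$ at $s$. Let $N_t(s)$ and $K_t(z)$ count the episodes before the $t$th that visit $s$ and $z$. The tuning parameters are a sequence $\lambda_n\in(0,1)$ and the learning rates $\alpha_k=k^{-\kappa}$, where $\kappa\in(0,1]$.

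**Algorithm 1 (on-policy Monte Carlo control).**

1. Let $\pi_1$ be uniform, choose estimates $q_1(z)\in[0,1]$, and set $t=1$.
2. Choose a starting state by any rule depending on the past, and follow $\pi_t$ until termination.
3. Let $\bar q_t$ be $q_t$ truncated to $[0,1]$. At each visited state $s$, put $\lambda=\lambda_{N_t(s)+1}$ and apply one of the following rules, fixed in advance.
   - *Pursuit:* $\pi_{t+1}(s,a)=(1-\lambda)\pi_t(s,a)+\lambda 1\{a=b\}$, where $b$ maximizes $\bar q_t(s,\cdot)$.
   - *Natural gradient:* $\pi_{t+1}(s,a)\propto\pi_t(s,a)(1-\lambda)^{-\bar q_t(s,a)}$.
4. For each visited pair $z$, let $G_t(z)$ be the return from its first visit, and set
$$q_{t+1}(z)=q_t(z)+\alpha_{K_t(z)+1}\{G_t(z)-q_t(z)\}.$$
5. Leave all other entries unchanged, increase $t$ by one, and go to Step 2.

The first rule is also the update of conservative policy iteration (Kakade and Langford 2002). The second is the softmax natural policy gradient (Kakade 2001) with step size $-\log(1-\lambda)$. The truncation has no effect until Section 3.3. Every $\pi_t$ has full support, so every episode ends.

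Let $\ell_t(s)=\lambda_{N_t(s)+1}$ if episode $t$ visits $s$, and let $\ell_t(s)=0$ otherwise. For both rules there is a probability vector $\mu_t(s,\cdot)$ such that

$$\pi_{t+1}(z)=\{1-\ell_t(s)\}\pi_t(z)+\ell_t(s)\mu_t(z),\qquad \sum_a\{\pi_{t+1}(s,a)-\pi_t(s,a)\}\,\bar q_t(s,a)\ge0. \tag{1}$$

For the natural gradient, the first property holds because the normalizing constant is at most $(1-\lambda)^{-1}$. The second holds because exponential tilting increases the mean.

Our main choice of tuning sequence is

$$\lambda_n=1-\theta^{1/n},\qquad \theta\in(0,1),\qquad c:=-\log\theta. \tag{2}$$

### 2.2 Convergence and exploration

Put $V_t=V^{\pi_t}$, $Q_t=Q^{\pi_t}$, and $e_t=q_t-Q_t$. Let $\mathcal S_\infty$ be the set of states reachable from some state that starts infinitely many episodes. All other states are visited finitely often, whatever the algorithm does.

**Definition 1.** The algorithm is *convergent* if, with probability one, $V_t(s)\to V^\star(s)$ and $q_t(s,a)\to Q^\star(s,a)$ for all $s\in\mathcal S_\infty$ and all $a$.

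By (1), in the $n$th episode that visits a state, every action there has probability at least $A^{-1}\prod_{j<n}(1-\lambda_j)$. This is the floor used by Rajaraman and Sastry (1996) and Martin and Tilak (2012). It suggests the conditions

$$\lambda_n=O(1/n),\qquad \sum_n\lambda_n=\infty,\qquad \Lambda(N):=\sum_{n\le N}\prod_{j<n}(1-\lambda_j)\to\infty. \tag{3}$$

Under (2) the product is of order $n^{-c}$, so (3) holds exactly when $\theta\ge e^{-1}$.

### 2.3 Existing proofs of convergence

Earlier results fall into three groups.

*Balanced updating.* Tsitsiklis (2002) proved convergence of greedy Monte Carlo policy iteration when states are updated synchronously or sampled uniformly. With unbalanced updates it can cycle (Bertsekas and Tsitsiklis 1996, Example 5.12). Asynchronous actor–critic iterations can cycle as well (Williams and Baird 1993). The two-timescale analyses of Konda and Borkar (1999) and Perkins and Leslie (2012) need every component to be updated with positive asymptotic frequency. The multi-step control theorem of Munos et al. (2016) assumes a positive lower bound on visit probabilities.

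*Ergodicity.* Wheeler and Narendra (1986) placed a learning automaton at each state of an ergodic chain. Khodadadian et al. (2023) analyzed the natural actor–critic under ergodicity and added exploration. Hu et al. (2022) and Li and Lan (2023) dispense with added exploration, but keep irreducibility or mixing assumptions.

*Special structure.* Monte Carlo control is known to converge in the following cases:

- exploring starts are used and optimal policies never revisit a state (Wang et al. 2022);
- the improvement step uses sufficient lookahead (Winnicki and Srikant 2023);
- $\gamma<1/2$ (Delattre and Fournier 2025).

For finite horizons, Chang et al. (2007) treat pursuit with a simulator, and Robertson et al. (2025) treat REINFORCE, which has no critic. Laroche and Tachet des Combes (2021) allow very general state weights when the action values are exact.

None of these arguments covers Algorithm 1. From a fixed starting state, a convergent on-policy method must take suboptimal actions with vanishing frequency. States that lie behind those actions are visited more rarely still, so the updates are not balanced. Cycles in the transition graph prevent backward induction. Finally, a lagging critic can make the policy worse, so the monotone improvement available with exact values is lost.

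## 3 A variation analysis of actor–critic learning

### 3.1 A summation result

The actor can move toward an action of tiny probability, whose estimate is rarely refreshed. The following deterministic lemma shows that such moves cost little, because they raise the probability of that action. Its proof is in Appendix A.

**Lemma 1.** *Let $p_t,\mu_t\in[0,1]$, $0\le\ell_t\le\eta\le1$ with $\eta>0$, and $p_{t+1}=(1-\ell_t)p_t+\ell_t\mu_t$. For any nonnegative sequence $u_t$,*

$$\sum_{t=m}^T\ell_t(\mu_t+p_t)u_t\le\Bigl(2+\frac1\eta\Bigr)\sum_{t=m}^T\ell_tp_tu_t+2\eta\Bigl\{u_m+\sum_{t=m}^T(u_{t+1}-u_t)^+\Bigr\}.$$

### 3.2 Main results

Let $\mathcal F_t$ be generated by the first $t-1$ episodes and the starting state of episode $t$. The symbol $C$ denotes an almost surely finite random variable that does not depend on time and may change from line to line. Unmarked norms are maximum norms.

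We need two preliminary facts. The first adapts the moment generating function argument of Martin and Tilak (2012, Lemma 4). If $Y_n\in[0,1]$ is an adapted sequence with conditional means $y_n$ given the past, then the conditional mean of $e^{-Y_n}$ is at most $1-(1-e^{-1})y_n\le e^{-y_n/2}$. Hence $\exp\{\sum_{n\le N}(y_n/2-Y_n)\}$ is a nonnegative supermartingale. It is almost surely bounded, so

$$\sum_{n\le N}y_n\le2\sum_{n\le N}Y_n+C\qquad\text{for all }N. \tag{4}$$

**Lemma 2.** *Almost surely, for all $t,s,a$ and nonterminal $s'$,*

$$K_t(s,a)\ge\frac{\Lambda(N_t(s))}{2A}-C,\qquad N_t(s')\ge P(s'\mid s,a)\frac{\Lambda(N_t(s))}{2A}-C.$$

*In particular, under (3), every pair with $s\in\mathcal S_\infty$ is visited infinitely often.*

*Proof.* Consider the first arrival at $s$ in the $n$th episode that visits $s$. Let $Y_n$ indicate that $a$ is then played, with $Y_n=0$ if there is no such episode. The floor and (4) give the first bound. For the second, let $Y_n$ indicate in addition that the next state is $s'$. The last claim follows by induction along paths. ∎

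The second fact is a routine stochastic approximation bound, proved in Appendix A.

**Lemma 3.** *Let $\xi_k$ be martingale differences whose conditional absolute moments of each order are bounded by a constant. Let $a_k$ be predictable, with $k^{-1}\le a_k\le k^{-\kappa}$. If $w_0=0$ and $w_k=(1-a_k)w_{k-1}+a_k\xi_k$, then $w_k=O(k^{-\kappa/4})$ almost surely.*

We can now state the main result.

**Theorem 1.** *Suppose that (3) holds, and that either*

*(a) $0<\kappa<1$, or*

*(b) $\kappa=1$ and $\limsup_n n\lambda_n<(10S^2AH)^{-2}$.*

*Then Algorithm 1 is convergent, for either actor and any rule for choosing the starting states. Moreover, $\sum_t\|V_{t+1}-V_t\|<\infty$ almost surely.*

Case (b) is that of plain sample averages. It includes $\lambda_n=1/\{(n+2)\log(n+2)\}$, which needs no knowledge of the MDP.

The proof begins with the performance difference identity (Kakade and Langford 2002). If $P_{t+1}$ is the transition matrix of $\pi_{t+1}$ on the nonterminal states, then

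$$V_{t+1}-V_t=(I-\gamma P_{t+1})^{-1}g_t,\qquad g_t(s)=\sum_a\{\pi_{t+1}(s,a)-\pi_t(s,a)\}Q_t(s,a).$$

The inverse is nonnegative with row sums at most $H$, so its column sums $D_t(s)$ are at most $SH$. Define

$$\Delta_t=\sum_sD_t(s)|g_t(s)|,\qquad W_T=\sum_{t\le T}\Delta_t.$$

Then

$$\|Q_{t+1}-Q_t\|\le\|V_{t+1}-V_t\|\le\Delta_t. \tag{5}$$

Since $|\bar q_t-Q_t|\le|e_t|$, property (1) bounds the negative part of $g_t$:

$$g_t(s)^-\le\ell_t(s)\sum_a\{\mu_t(s,a)+\pi_t(s,a)\}\,|e_t(s,a)|.$$

Now $|g|=g+2g^-$, and the terms $\sum_sD_t(s)g_t(s)=\sum_s\{V_{t+1}(s)-V_t(s)\}$ telescope. Therefore

$$W_T\le S+2SH\sum_z\sum_{t\le T}\ell_t(s)\{\mu_t(z)+\pi_t(z)\}\,|e_t(z)|. \tag{6}$$

The next lemma gives conditions under which the right side is at most a constant plus a fraction of $W_T$. Let $J_t(z)$ indicate that episode $t$ visits $s$ and that the first action it takes there is $a$.

**Lemma 4.** *Assume (3), and let the constants $M\ge1$ and $\varepsilon>0$ satisfy $\varepsilon M<(10S^2AH)^{-2}$. Suppose that for each $z$ there is an almost surely bounded sequence of $\mathcal F_t$-measurable variables $u_t(z)\ge0$ with the following properties, almost surely:*

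*(i) $|e_t(z)|\le u_t(z)$ for all but finitely many $t$ with $\ell_t(s)>0$;*

*(ii) $\sum_{t\le T}\{u_{t+1}(z)-u_t(z)\}^+\le C+MW_T$ for all $T$;*

*(iii) $\sum_{t\le T}\ell_t(s)J_t(z)u_t(z)\le C+\varepsilon W_T$ for all $T$.*

*Then $W_\infty<\infty$ almost surely.*

*Proof.* The variables $\ell_t(s)\{\pi_t(z)-J_t(z)\}$ have conditional mean zero given $\mathcal F_t$, and their squares sum to at most $\sum_n\lambda_n^2<\infty$. For each integer $j$, multiplying them by $\min\{u_t(z),j\}$ and summing gives an $L^2$-bounded martingale. Since $u_t(z)$ is almost surely bounded, the series $\sum_t\ell_t(s)\{\pi_t(z)-J_t(z)\}u_t(z)$ converges. So (iii) also holds with $\pi_t(z)$ in place of $J_t(z)$.

Put $\eta=(\varepsilon/M)^{1/2}\le1$. Since $\ell_t(s)\to0$, Lemma 1 applies from some time on. It gives

$$\sum_{t\le T}\ell_t(s)\{\mu_t(z)+\pi_t(z)\}|e_t(z)|\le C+\{(2+\eta^{-1})\varepsilon+2\eta M\}W_T\le C+5(\varepsilon M)^{1/2}W_T.$$

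There are $SA$ pairs, so (6) yields $W_T\le C+10S^2AH(\varepsilon M)^{1/2}W_T$. The coefficient of $W_T$ is less than one. ∎

To apply the lemma, fix $z$ and drop it from the notation. Let $a_t=\alpha_{K_t+1}$ if episode $t$ visits $z$, and let $a_t=0$ otherwise. Split the error into noise and lag, $e_t=w_t+v_t$, where $w_1=0$ and

$$w_{t+1}=(1-a_t)w_t+a_t(G_t-Q_t),\qquad v_{t+1}=(1-a_t)v_t-(Q_{t+1}-Q_t).$$

Given the history up to the first visit to $z$ in episode $t$, the variable $G_t-Q_t$ is bounded and has mean zero. Apply Lemma 3 along the episodes that visit $z$, padding with zero noise if there are only finitely many. It shows that $|w_t|\le(1+K_t)^{-\kappa/5}$ eventually, on the event $K_t\to\infty$.

As for the lag, $v_t+Q_t$ is a convex combination of $q_1,Q_1,\dots,Q_{t-1}$, so $|v_t|\le1$. By (5),

$$|v_{t+1}|\le(1-a_t)|v_t|+\Delta_t,\qquad\text{and hence}\qquad\sum_{t\le T}a_t|v_t|\le1+W_T. \tag{7}$$

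Take $u_t=|v_t|+(1+K_t)^{-\kappa/5}$. Condition (i) follows from Lemma 2, and (ii) holds with $M=1$ by (7).

For (iii), both cases of the theorem allow us to choose $\varepsilon$ with

$$\limsup_n\lambda_n/\alpha_n<\varepsilon<(10S^2AH)^{-2}.$$

Since $K_t\le N_t(s)$, we have $a_t\ge\alpha_{N_t(s)+1}$ whenever $J_t=1$. Thus $\ell_t(s)J_t\le\varepsilon a_t$ for all large $t$. Also $\ell_t(s)\le C/(1+K_t)$, and $K_t$ increases whenever $J_t=1$. Together with (7), these facts give

$$\sum_{t\le T}\ell_t(s)J_tu_t\le C+\varepsilon W_T+C\sum_{k\ge1}k^{-1-\kappa/5}.$$

This is (iii), so $W_\infty<\infty$.

By (5), $V_t$ has finite total variation, and $V_t$ and $Q_t$ have limits $V_\infty$ and $Q_\infty$. By (7), $|v_t|$ converges and $\sum_ta_t|v_t|<\infty$. For $s\in\mathcal S_\infty$, Lemma 2 gives $\sum_ta_t=\infty$. Hence $v_t\to0$ and $q_t(z)\to Q_\infty(z)$.

It remains to identify the limit. Let $s\in\mathcal S_\infty$, let $b$ maximize $Q_\infty(s,\cdot)$, and suppose that $d=Q_\infty(s,b)-Q_\infty(s,a)>0$.

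- Under pursuit, every sufficiently late update at $s$ multiplies $\pi_t(s,a)$ by $1-\lambda_n$.
- Under the natural gradient, every sufficiently late update multiplies $\pi_t(s,a)/\pi_t(s,b)$ by at most $(1-\lambda_n)^{d/2}$.

Since $\sum_n\lambda_n=\infty$, both rules give $\pi_t(s,a)\to0$. It follows that $V_\infty(s)=\max_aQ_\infty(s,a)$. Thus $V_\infty$ solves the Bellman optimality equation on $\mathcal S_\infty$, a set closed under transitions. That equation has the unique solution $V^\star$, which proves Theorem 1. ∎

The same proof applies if only the first state and first pair of each episode are updated, provided every state starts infinitely many episodes. No condition on their relative frequencies is needed.

The range of $\theta$ cannot be enlarged. The mechanism is premature commitment, which is familiar from bandit problems (see Mei et al. 2021).

**Theorem 2.** *Use the tuning (2) and $0<\kappa<1$. For either actor, Algorithm 1 is convergent in every MDP of Section 2.1 if and only if $\theta\ge e^{-1}$.*

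*Proof.* Sufficiency is Theorem 1. Suppose $c>1$, and choose $\varepsilon>0$ with $c(1-\varepsilon)>1$. Take one state and two actions, each of which ends the episode. Action 1 pays $1-\varepsilon$, and action 2 pays a Bernoulli reward with mean $1-\varepsilon/2$.

Consider the path on which action 2 is played first and pays zero, and action 1 is played ever after. On this path $q_t(2)=0$ for $t\ge2$, and $q_t(1)\to1-\varepsilon$. Under either actor, $\pi_t(2)\le t^{-c(1-\varepsilon)+o(1)}$. These probabilities are summable and each is less than one, so the path has positive probability. Along it, $V_t\to1-\varepsilon<V^\star$. ∎

### 3.3 Eligibility traces

Now replace Step 4 by online SARSA with accumulating traces. We write $\rho\in[0,1]$ for the trace parameter, which is usually called $\lambda$. Let episode $t$ consist of pairs $z_0,\dots,z_{L_t-1}$ and rewards $R_0,\dots,R_{L_t-1}$. All functions of pairs are taken to vanish after termination. Define

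$$E_i(z)=\sum_{j\le i}(\gamma\rho)^{i-j}1\{z_j=z\},\qquad \delta_i(f)=R_i+\gamma f(z_{i+1})-f(z_i).$$

Starting from $q=q_t$, perform $q\leftarrow q+\alpha_t\delta_i(q)E_i$ for $i=0,\dots,L_t-1$, and call the result $q_{t+1}$. The learning rate $\alpha_t=t^{-\kappa}$ is now common to all pairs.

**Theorem 3.** *Suppose that $\gamma<1$, that all policies are proper, and that every episode starts from the same state. Use (2) with $\theta\in(e^{-1},1)$, and let $0<\kappa<(1+\log\theta)^S$. Then the SARSA version is convergent for every $\rho\in[0,1]$ and either actor.*

For $\theta$ near one, this range includes Robbins–Monro rates $\kappa>1/2$. The example in Theorem 2 shows that $\theta<e^{-1}$ fails here as well.

*Proof.* Discard unreachable states, and put $h=(1-\gamma)^{-1}$ and $\beta=(1-c)^S>\kappa$. Lemmas 2 and 4 do not depend on the critic. Since $\Lambda(N)\ge\theta N^{1-c}$, Lemma 2 applied along shortest paths gives

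$$N_t(s)\ge K_t(z)\ge t^\beta/C\qquad\text{for all }z\text{ and all large }t. \tag{8}$$

Properness gives the episode lengths uniformly geometric tails. By the Borel–Cantelli lemma, $L_t\le\log^2t$ eventually. From here on, $t$ is sufficiently large.

*The error recursion.* We have $E_i\le h$ and $|\delta_i(q)|\le1+2\|q\|$. Each update within the episode therefore multiplies $1+\|q\|$ by at most $1+2h\alpha_t$. As $2h\alpha_tL_t\le1$, every intermediate $q$ is within $6h\alpha_tL_t(1+\|q_t\|)$ of $q_t$. Hence

$$q_{t+1}(z)=q_t(z)+\alpha_t\sum_iE_i(z)\delta_i(q_t)+\text{remainder}.$$

The remainder vanishes at unvisited pairs, and its absolute value is at most $12h^2\alpha_t^2L_t^2(1+\|q_t\|)$.

Let $m_t(z)$ be the number of visits to $z$ in the episode. The usual forward-view rearrangement gives

$$\sum_iE_i(z)\delta_i(q_t)=\xi_t(z)+B_te_t(z)-m_t(z)e_t(z),$$

where

$$\xi_t(z)=\sum_iE_i(z)\delta_i(Q_t),\qquad B_tf(z)=\sum_{i:z_i=z}\ \sum_{j\ge1}(1-\rho)\rho^{j-1}\gamma^jf(z_{i+j}).$$

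The weights in the inner sum total at most $\gamma$. Thus, for $f\ge0$,

$$B_tf(z)\le\gamma m_t(z)\|f\|,\qquad\sum_zB_tf(z)\le\gamma\sum_zm_t(z)f(z). \tag{9}$$

*Removing the noise.* Given the history up to the first visit to $z$ in the episode, $\xi_t(z)$ has mean zero. Its absolute value is at most $3h$ times the remaining episode length, so its conditional moments are bounded.

Start $w(z)$ at zero. In the $k$th episode that visits $z$, update it by $w\leftarrow(1-a)w+a\xi_t(z)$, where $a=\max\{\alpha_t,1/k\}$. By (8), $a=\alpha_t$ eventually. Lemma 3 then gives $\|w_t\|=O(t^{-\kappa\beta/4})$.

Put $y_t=q_t-w_t$, $v_t=y_t-Q_t$, and $\sigma=\kappa\beta/10$. Collecting the remainder and the terms in $w_t$, we obtain, coordinatewise,

$$y_{t+1}=y_t+\alpha_t(B_tv_t-m_tv_t+m_tr_t),\qquad\|r_t\|\le t^{-2\sigma}(1+\|y_t\|). \tag{10}$$

Since $\alpha_tm_t\le1$, each updated coordinate of $y_{t+1}$ is a convex combination of $y_t(z)$ and a number of absolute value at most $1+(\gamma+t^{-2\sigma})(1+\|y_t\|)$. It follows that $\|y_{t+1}\|\le\max\{\|y_t\|,4h\}$. So $y_t$ is almost surely bounded, and eventually $\|r_t\|\le t^{-\sigma}$.

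*Bounding the lag.* Set $x_t=(|v_t|-ht^{-\sigma})^+$ and $\Delta_t'=\Delta_t+h\{t^{-\sigma}-(t+1)^{-\sigma}\}$. From (5), (10), the first part of (9), and $h(1-\gamma)=1$,

$$x_{t+1}\le(1-\alpha_tm_t)x_t+\alpha_tB_tx_t+\Delta_t'. \tag{11}$$

Let $U_t=\sum_zm_t(z)x_t(z)$. Summing (11) over $z$ and using the second part of (9) gives

$$\|x_{t+1}\|_1\le\|x_t\|_1-(1-\gamma)\alpha_tU_t+SA\Delta_t'.$$

Consequently,

$$\sum_{t\le T}\alpha_tU_t\le C+hSA\,W_T,\qquad\{x_{t+1}(z)-x_t(z)\}^+\le\alpha_tU_t+\Delta_t'. \tag{12}$$

Apply Lemma 4 with $u_t=x_t+(h+1)t^{-\sigma}$. Condition (i) holds because $\|w_t\|\le t^{-\sigma}$ eventually. Condition (ii) holds with $M=1+hSA$ by (12).

For (iii), the bound (8) gives $\ell_t(s)=O(t^{-\beta})=o(\alpha_t)$. We also have $J_t(z)x_t(z)\le U_t$ and $\sum_t\ell_t(s)t^{-\sigma}\le\sum_n\lambda_nn^{-\sigma}<\infty$. So (12) yields (iii) for every $\varepsilon>0$, and $W_\infty<\infty$.

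By (12), each $x_t(z)$ converges and $\sum_t\alpha_tm_t(z)x_t(z)<\infty$. The learning rate in the $k$th episode visiting $z$ is eventually at least $1/k$, so $\sum_t\alpha_tm_t(z)=\infty$. Hence $x_t\to0$ and $q_t\to Q_\infty$. The last step in the proof of Theorem 1 identifies the limit as $Q^\star$. ∎

## 4 Discussion

For Monte Carlo control with a polynomial learning rate, the exact threshold $\theta=e^{-1}$ is the same for general MDPs as for a single state. It does not depend on the number of states, the horizon, or the order of visits. Local clocks let exploration propagate from each state to its successors, and Lemma 4 makes the resulting imbalance harmless. At the threshold, pursuit has logarithmic regret on almost every sample path; see Appendix B.

The results have limits. They are tabular and asymptotic, and they give no polynomial sample complexity. They concern gradual actors, and make no claim for a policy that jumps to the greedy or $\varepsilon$-greedy action after each episode.

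We have also not determined whether the extra tuning restrictions are necessary. In particular, we do not know whether plain sample averages converge for every $\theta\ge e^{-1}$, or whether Theorem 3 holds for every $\kappa<1$.

## Appendix A. Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* Let $r_t=\min\{p_t,2\eta\}$. We claim that

$$\ell_t\mu_t\le r_{t+1}-r_t+(1+\eta^{-1})\ell_tp_t. \tag{13}$$

If $p_t<\eta$, then $p_{t+1}\le2\eta$, so $\ell_t\mu_t=r_{t+1}-r_t+\ell_tp_t$. If $p_t\ge\eta$, then $\ell_t\mu_t\le\ell_tp_t/\eta$, while $r_{t+1}-r_t\ge-\ell_tp_t$. This proves (13).

Next put $f_t=2\eta-r_t\in[0,2\eta]$. Then

$$(r_{t+1}-r_t)u_t\le f_tu_t-f_{t+1}u_{t+1}+2\eta(u_{t+1}-u_t)^+.$$

Multiply (13) by $u_t$, add $\ell_tp_tu_t$ to both sides, and sum over $t$. ∎

*Proof of Lemma 3.* Put $\nu=\kappa/4$ and $X_k=k^\nu w_k$. For $k\ge2$ we have $X_k=c_kX_{k-1}+k^\nu a_k\xi_k$, where

$$0\le c_k=(1-a_k)(1-1/k)^{-\nu}\le(1-a_k)^{1-\nu}\le1-a_k/2.$$

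Let $b_k=k^{2\nu}a_k\le k^{-\kappa/2}$, and fix an even integer $p>4/\kappa$. Expand $X_k^p$ and take conditional expectations. The term linear in $\xi_k$ vanishes, so for deterministic constants $C_p$ and $C_p'$,

$$\begin{aligned}\mathsf E(X_k^p\mid\text{past})&\le X_{k-1}^p+a_k\bigl(C_pb_kX_{k-1}^{p-2}-\tfrac12X_{k-1}^p\bigr)+C_pb_k^{p/2}\\&\le X_{k-1}^p+C_p'k^{-\kappa p/4}.\end{aligned}$$

The second inequality follows by maximizing the bracket over $X_{k-1}$. Thus $X_k^p+C_p'\sum_{j>k}j^{-\kappa p/4}$ is a nonnegative supermartingale, and $X_k$ is almost surely bounded. ∎

## Appendix B. A bound on the regret

Let $s_t$ be the starting state of episode $t$, and define $\mathcal R_T=\sum_{t\le T}\{V^\star(s_t)-V_t(s_t)\}$.

**Theorem 4.** *Use the pursuit actor and the tuning (2), under the conditions of Theorem 1 or Theorem 3. Almost surely, $\mathcal R_T=O(T^{1-c})$ if $c<1$, and $\mathcal R_T=O(\log T)$ if $c=1$. The implied constants are random.*

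*Proof.* At each state in $\mathcal S_\infty$, the greedy action is eventually always optimal. The other states are updated finitely often. Hence every suboptimal pair satisfies $\pi_t(s,a)\le C\{1+N_t(s)\}^{-c}$.

The expected discounted number of visits to $s$ in an episode is at most $H$ times the probability of visiting $s$. The performance difference identity therefore gives

$$V^\star(s_t)-V_t(s_t)\le C\sum_s\mathsf P(\text{episode }t\text{ visits }s\mid\mathcal F_t)\,\{1+N_t(s)\}^{-c}.$$

For each $s$, apply (4) with $Y_t=1\{\text{episode }t\text{ visits }s\}\{1+N_t(s)\}^{-c}$. Since $\sum_{t\le T}Y_t\le\sum_{n\le T}n^{-c}$, the result follows. ∎
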